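\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Matching Lower Bound for Decomposability-based\\ Oracle Inequalities in Gaussian Regression}
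\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-design regression with an arbitrary finite coercive gauge, used either as a penalty or as a prior for exponential weighted aggregation. Oracle inequalities for these estimators are usually obtained by decomposing the gauge along a subspace. We prove a converse, in which the subspace and the norm on its complement may be chosen freely. Take Gaussian noise, the quadratic loss, any design, any fixed regularization parameter $\lambda$ and temperature, and any non-zero target of minimal gauge among those with the same prediction. As the amplitude of the target grows, the prediction risk is at least a universal constant times the smallest remainder that a decomposition yields at $2\lambda$. No logarithmic factor is lost. The factor $2$ cannot be replaced by a number below $\sqrt2$, even for the Lasso. The proof rests on a dimension-free structure theorem for convex sets in Gauss space. The freedom in the decomposition is needed: we exhibit a norm for which the inequality stated by Luu, Fadili and Chesneau, which uses the model subspace and the gauge itself, fails by a factor of the order of the dimension.
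\end{abstract}

\noindent\textbf{Key words.} Oracle inequality, lower bound, decomposability, gauge, exponential weighted aggregation.

\smallskip
\noindent\textbf{AMS subject classifications.} 62J07, 52A20, 60G15.

\section{Introduction}

\subsection{Problem statement}

We observe $y\in\RR^n$, we know a design $X\in\RR^{n\times p}$, and we wish to predict $X\theta_0$ for an unknown $\theta_0\in\RR^p$. Prior information is encoded by a gauge $J$, such as the $\ell_1$ norm or the nuclear norm. Our lower bounds concern the Gaussian linear model with the quadratic loss,
\begin{equation}\label{eq:model}
y=X\theta_0+\xi,\qquad \xi=\sigma G,\quad G\sim\mathcal N(0,\Id_n),\qquad F(u,y)=\tfrac12\norm{y-u}^2 .
\end{equation}

The standard analysis of regularized estimators splits the error along a deterministic subspace $T$ of small dimension. On $T^\perp$ the penalty dominates the noise. On $T$ one pays a variance term and a bias term. We ask how much this method loses. Is there a gauge whose estimator is far more accurate than any such splitting can certify?

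\subsection{Penalized estimators and exponential weighted aggregation}

Given a loss $F$ and $\lambda>0$, set
\[
V_n(\theta)=\tfrac1nF(X\theta,y)+\lambda J(\theta).
\]
The penalized estimator $\hth_{\lambda,0}$ is any minimizer of $V_n$. For a temperature $\beta>0$, the exponential weighted aggregate (EWA) $\hth_{\lambda,\beta}$ is the mean of the probability density $\mu_n\propto\exp(-V_n/\beta)$ on $\RR^p$. We treat both at once by allowing $\beta\geq0$.

\subsection{Oracle inequalities}

Luu, Fadili and Chesneau \cite{LFC} proposed that the splitting is available for every gauge. Following \cite{VGFP}, let $e_\theta$ be the point of least norm in the affine hull of $\partial J(\theta)$. Let $S_\theta$ be the subspace parallel to this hull, and call $T_\theta=S_\theta^\perp$ the model subspace. For the quadratic loss, the oracle inequalities of \cite[Sections~3.1 and~3.2]{LFC} assert the following. If $\tau>1$ and $\lambda\geq\tau J^\circ(X^\top\xi)/n$, then for all $\theta$
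\begin{equation}\label{eq:LFC}
\tfrac1n\norm{X(\hth_{\lambda,\beta}-\theta_0)}^2\leq\tfrac1n\norm{X(\theta-\theta_0)}^2+
\frac{\lambda^2(\tau J^\circ(e_\theta)+1)^2\norm{\proj_{T_\theta}}_{2\to J}^2}{\tau^2\,\Upsilon\big(T_\theta,\frac{\tau J^\circ(e_\theta)+1}{\tau-1}\big)^2}+2p\beta .
\end{equation}
Here $J^\circ$ is the polar gauge, $\norm{\proj_T}_{2\to J}=\sup_{\norm{\omega}\leq1}J(\omega_T)$, and, with $S=T^\perp$,
\[
\Upsilon(T,c)=\inf_{J(\omega_S)<cJ(\omega_T)}\frac{\norm{\proj_T}_{2\to J}\norm{X\omega}}{\sqrt n\,(J(\omega_T)-J(\omega_S)/c)}
\]
is a compatibility factor.

The remainder in \eqref{eq:LFC} does not depend on the amplitude of $\theta$. We determine how small a remainder with this property can be, up to a universal constant and a doubling of $\lambda$.

\subsection{Contributions}

We allow the splitting to use any subspace $T\subset\RR^n$ and any norm on $T^\perp$. For $\lambda=a\sigma/n$, the best such splitting gives a sharp oracle inequality in the model \eqref{eq:model} with remainder $3\sigma^2\kappa_a(\theta)/n+2p\beta$; see Definition~\ref{def:dec} and Corollary~\ref{cor:upper}. This upper bound follows the usual argument. Our contributions are the following.
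\begin{itemize}
\item \emph{A matching lower bound} (Theorem~\ref{thm:main}). In the model \eqref{eq:model}, take any finite coercive gauge, any design, any fixed $a>0$ and $\beta\geq0$, and any $\theta\neq0$ that minimizes $J$ among the vectors with the same prediction. Then the risk at $t\theta$ has lower limit at least $c\,\sigma^2\kappa_{2a}(\theta)/n$ as $t\to\infty$, with $c>0$ universal.
\item \emph{A structure theorem for convex sets} (Theorem~\ref{thm:struct}). If $K$ is closed and convex and $\delta=\EE\dist^2(G,K)$, there is a deterministic subspace $T$ of dimension $O(1+\delta)$ with the following property. With probability at least $1/2$, $G$ can be moved into $2K$ by a vector of $T$ of length $O(\sqrt{1+\delta})$.
\item \emph{The price of a fixed subspace} (Proposition~\ref{prop:sqrt2}). The lower bound fails by a power of $n$ if $\kappa_{2a}$ is replaced by $\kappa_{\tau a}$ with $\tau<\sqrt2$. This already happens for the Lasso with the identity design.
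\item \emph{A counterexample} (Proposition~\ref{prop:counter}). Inequality \eqref{eq:LFC} does not hold for all gauges. For the sum of a Hilbertian norm and a group Lasso norm, it predicts a loss of order $\sigma^2/n$ where the loss is of order $\sigma^2$.
\end{itemize}
Thus the thesis of \cite{LFC}, that decomposability need not be assumed, is correct once the decomposition is chosen differently.

\subsection{Relation to previous work}

Decomposability and its weak forms were developed as sufficient conditions in \cite{NRWY,CR,vdG14}. Our definition is a local variant of these notions. Requiring the noise event to hold only with probability $1/2$ is an idea from \cite{BT}. The treatment of the temperature in the upper bound follows \cite{DGP,LFC}.

Another line of work bypasses subspaces and uses Gaussian widths or distances to the subdifferential \cite{ALMT,BCFS,OH}. In particular, Oymak and Hassibi \cite{OH} identify the worst-case normalized risk of proximal denoising as a mean squared Gaussian distance. Lemma~\ref{lem:large} adapts their lower bound to general designs and positive temperatures. Bellec \cite{Bellec} gives lower bounds for arbitrary seminorms through the noise barrier and the large signal bias. He and van de Geer \cite{vdG18} show that the compatibility factor is unavoidable for the Lasso. These results do not produce a subspace when the penalty does not come with one. We are not aware of an earlier converse of this kind for general gauges.

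On the geometric side, Gordon's escape theorem \cite{Gordon} shows, for a cone $K$, that a random subspace of dimension $O(1+\delta)$ suffices to move $G$ into $K$. It does not give a move of length $O(\sqrt{1+\delta})$, which is what controls the risk. Junta-type results for symmetric convex sets and for norms \cite{DNS,Nad} address a different question, namely approximation by an object that depends on few directions. Smoothing by correlated Gaussian vectors is a classical tool, used for instance in Pisier's bound on the $K$-convexity constant \cite{Pisier}. The step that makes our argument dimension-free is the matrix inequality of Lemma~\ref{lem:matrix}.

\subsection{Paper organization}

Section~\ref{sec:setting} gives the assumptions, defines decompositions and states the structure theorem. Section~\ref{sec:upper} derives the oracle inequality attached to a decomposition. Section~\ref{sec:lower} contains the lower bound and the two examples that delimit it. Appendix~\ref{sec:pre} lists the classical facts we use, and Appendix~\ref{sec:struct} proves the structure theorem.

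\subsection{Notations}

\paragraph{Vectors and matrices}
We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The canonical basis is $(\mathbf e_i)_i$. If $T$ is a subspace, $v_T$ is the orthogonal projection of $v$ on $T$, and $S$ stands for $T^\perp$. The vector $G$ is always standard Gaussian in $\RR^n$. The letters $c$ and $C$, when not arguments of $\Upsilon$, denote positive universal constants that may change from line to line.

\paragraph{Sets and functions}
The Euclidean unit ball is $B_2$. For a non-empty set $K$, we write $h_K(v)=\sup_{z\in K}\dotp{z}{v}$ for its support function and $w(K)=\EE h_K(G)$ for its Gaussian width. If $K$ is closed and convex, $\proj_K$ is the projection on $K$. The dual of a norm $\Omega$ on $S$ is the norm $\Omega^\circ$ on $S$. The Jacobian of a map $Z$ is $DZ$.

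\section{Decompositions of low-complexity penalties}\label{sec:setting}

\subsection{Data loss and prior penalty}

We keep two of the assumptions of \cite{LFC}.
\begin{enumerate}[label=\textbf{(A.\arabic*)},ref=(A.\arabic*),leftmargin=*]
\item\label{A1} $F(\cdot,y)$ is $C^1$ and $F(v,y)\geq F(u,y)+\dotp{\nabla F(u,y)}{v-u}+\varphi(\norm{v-u})$ for all $u,v$. Here $\varphi:\RR_+\to\RR_+$ is convex, non-decreasing, and zero only at $0$.
\item\label{A2} $J:\RR^p\to\RR_+$ is convex, positively homogeneous and coercive.
\end{enumerate}
We put $\varphi^+(s)=\sup_{t\geq0}(st-\varphi(t))$. Under \ref{A1}, the slope of $F(\cdot,y)$ along any line grows by at least $2\varphi(1)$ over each unit step, so $F(\cdot,y)$ is bounded below. Hence $V_n$ is convex and coercive, and both estimators are well defined. Under \ref{A2},
\begin{equation}\label{eq:subdiff}
\partial J(\theta)=\{\eta:\ J^\circ(\eta)\leq1,\ \dotp{\eta}{\theta}\geq J(\theta)\}.
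\end{equation}

\subsection{Decomposability of the prior penalty}

\begin{definition}\label{def:dec}
A \emph{decomposition} of $J$ at $\theta$, for the design $X$, is a triple $(T,\Omega,\rho)$ consisting of a subspace $T\subset\RR^n$, a norm $\Omega$ on $S=T^\perp$ and a number $\rho\geq0$, such that
\begin{equation}\label{eq:dec}
J(\theta+\omega)-J(\theta)\geq\Omega\big((X\omega)_S\big)-\rho\,\norm{(X\omega)_T}\qquad\text{for all }\omega\in\RR^p .
\end{equation}
It has \emph{level} $a>0$ if $\PP(\Omega^\circ(G_S)\leq a)\geq1/2$. We set
\[
\kappa_a(\theta)=\inf\big\{1+\dim T+a^2\rho^2:\ (T,\Omega,\rho)\text{ is a decomposition at $\theta$ of level }a\big\},
\]
with $\inf\emptyset=+\infty$.
\end{definition}

The term $\dim T$ plays the role of a variance and $a^2\rho^2$ that of a squared bias. The effect of the design is contained in $\Omega$ and $\rho$. By homogeneity, $\kappa_a(t\theta)=\kappa_a(\theta)$ for $t>0$.

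We call $\theta$ \emph{reduced} if $J(\theta)\leq J(\theta')$ whenever $X\theta'=X\theta$. Every prediction $X\theta$ has a reduced representative, and \eqref{eq:dec} can hold only at reduced vectors. For reduced $\theta$, the first-order optimality condition shows that the closed convex set
\[
K_\theta=\{z\in\RR^n:\ X^\top z\in\partial J(\theta)\}
\]
is non-empty. The subgradient inequality gives
\begin{equation}\label{eq:subgrad}
h_{K_\theta}(X\omega)\leq J(\theta+\omega)-J(\theta)\qquad\text{for all }\omega\in\RR^p.
\end{equation}

We shall obtain decompositions by applying the next theorem to a multiple of $K_\theta$. It is proved in Appendix~\ref{sec:struct}.

\begin{theorem}\label{thm:struct}
Let $K\subset\RR^n$ be non-empty, closed and convex, and let $\delta=\EE\dist^2(G,K)$. There is a subspace $T$ with $\dim T\leq C(1+\delta)$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
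\item $\PP\big(G\in 2K+C\sqrt{1+\delta}\,(B_2\cap T)\big)\geq1/2$.
\item There is a norm $\Omega$ on $S=T^\perp$ with $\PP(\Omega^\circ(G_S)\leq1)\geq1/2$ and
\[
\Omega(v_S)\leq2h_K(v)+C\sqrt{1+\delta}\,\norm{v_T}\qquad\text{for all }v\in\RR^n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item With $B_2$ in place of $B_2\cap T$, statement (i) holds for $K$ itself, by Markov's inequality. The point of the theorem is that the correction lies in one small subspace, fixed before $G$ is drawn.
\item Let $\mathcal D\neq\{0\}$ be a closed convex cone, with statistical dimension $\delta=\EE\norm{\proj_{\mathcal D}(G)}^2\geq1/2$ \cite{ALMT}. Applying (ii) to the polar cone gives
\[
\mathcal D\subset\{v:\ \Omega(v_S)\leq C\sqrt\delta\,\norm{v_T}\},\qquad\dim T\leq C\delta .
\]
By Lemma~\ref{lem:gauss}(ii), the unit vectors of the larger set still have Gaussian width at most $C\sqrt\delta$. So every convex cone satisfies a cone condition of the type familiar from the Lasso, with only a constant loss in dimension.
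\end{enumerate}
\end{remark}

\subsection{Examples}\label{sec:examples}

In these examples $X$ is the identity.

\paragraph{Lasso and nuclear norm}
Let $J=\norm{\cdot}_1$ and let $\theta$ have $s$ non-zero entries. Then $(T_\theta,\norm{\cdot}_1,\sqrt s)$ is a decomposition of level $a=\sqrt{2\log(2p)}$, so $\kappa_a(\theta)\leq1+s+2s\log(2p)$. For the nuclear norm at a $p_1\times p_2$ matrix of rank $r\geq1$, the triple $(T_\theta,\norm{\cdot}_*,\sqrt r)$ has level $a=2(\sqrt{p_1}+\sqrt{p_2})$, so $\kappa_a(\theta)\leq Cr(p_1+p_2)$.

\paragraph{The model subspace can be a poor choice}
Let $J(x)=|x_1|+\varepsilon|x_2|$ on $\RR^2$ and $\theta=\mathbf e_1$. If $T=T_\theta=\RR\mathbf e_1$, then \eqref{eq:dec} forces $\rho\geq1$ and $\Omega(\mathbf e_2)\leq\varepsilon$. The level is then at least $c/\varepsilon$, and $a^2\rho^2\geq c/\varepsilon^2$. The choice $T=\RR^2$ gives $\kappa_a(\theta)\leq3+a^2$ for every $a$.

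\paragraph{The norm on $S$ cannot always be $J$}
The proof of \eqref{eq:LFC} uses \cite[Theorem~2.1(ii)]{LFC}. It states that for each $\omega\in S_\theta$ some $\eta\in\partial J(\theta)$ satisfies $\dotp{\eta}{\omega}=J(\omega)$. This is true for the Lasso, the group Lasso and the nuclear norm, but not in general. For $J=\norm{\cdot}_\infty$, $\theta=(1,1,1)$ and $\omega=(1,1,-2)$, we have $J(\omega)=2$ while $\dotp{\eta}{\omega}\leq1$ on $\partial J(\theta)$. Proposition~\ref{prop:counter} shows that \eqref{eq:LFC} itself can fail.

\section{Oracle inequalities for a general loss}\label{sec:upper}

In this section $\theta_0$ is arbitrary and $\xi=-\nabla F(X\theta_0,y)$, which agrees with \eqref{eq:model}. As in \cite{LFC}, errors are measured by the Bregman divergence
\[
R_n(\theta,\theta_0)=\tfrac1n\big(F(X\theta,y)-F(X\theta_0,y)+\dotp{\xi}{X(\theta-\theta_0)}\big).
\]

\subsection{A variational inequality}

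The next lemma is essentially in \cite{DGP,LFC}. We include a short proof that needs no moment assumption.

\begin{lemma}\label{lem:basic}
Assume \ref{A1} and \ref{A2}, and write $\hth=\hth_{\lambda,\beta}$. For all $\beta\geq0$ and $\theta\in\RR^p$,
\begin{equation}\label{eq:basic}
V_n(\hth)\leq V_n(\theta)+p\beta-\tfrac1n\varphi(\norm{X(\hth-\theta)}).
\end{equation}
Moreover, if $\beta>0$ and $\vartheta\sim\mu_n$, then $\EE_{\mu_n}\nabla V_n(\vartheta)=0$ and $\EE_{\mu_n}\dotp{\nabla V_n(\vartheta)}{\vartheta}\leq p\beta$.
\end{lemma}

\begin{proof}
For every $\vartheta$ and $\eta\in\partial V_n(\vartheta)$ we have
\begin{equation}\label{eq:unif}
V_n(\theta)\geq V_n(\vartheta)+\dotp{\eta}{\theta-\vartheta}+\tfrac1n\varphi(\norm{X(\theta-\vartheta)}).
\end{equation}
If $\beta=0$, take $\vartheta=\hth$ and $\eta=0$.

Let $\beta>0$, and put $\vartheta_s=\theta+s(\vartheta-\theta)$ for $0<s<1$. A change of variables gives $\EE_{\mu_n}\exp((V_n(\vartheta)-V_n(\vartheta_s))/\beta)=s^{-p}$. By Jensen's inequality,
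\[
\EE_{\mu_n}\frac{V_n(\vartheta)-V_n(\vartheta_s)}{1-s}\leq p\beta\,\frac{\log(1/s)}{1-s}.
\]
The quotient on the left is at least $\min V_n-V_n(\theta)$. As $s\uparrow1$ it increases to $\dotp{\nabla V_n(\vartheta)}{\vartheta-\theta}$ for almost every $\vartheta$. Hence this limit is integrable and
\[
\EE_{\mu_n}\dotp{\nabla V_n(\vartheta)}{\vartheta-\theta}\leq p\beta .
\]
The left side is affine in $\theta$ and bounded above, which gives the last two claims. Averaging \eqref{eq:unif} under $\mu_n$ and using Jensen's inequality gives \eqref{eq:basic}.
\end{proof}

\subsection{Oracle inequality attached to a decomposition}

\begin{proposition}\label{prop:upper}
Assume \ref{A1} and \ref{A2}. Let $(T,\Omega,\rho)$ be a decomposition at $\theta$, and let $\Delta$ be the distance from $\xi_S$ to $\{z\in S:\Omega^\circ(z)\leq n\lambda\}$. For all $\beta\geq0$,
\[
R_n(\hth_{\lambda,\beta},\theta_0)\leq R_n(\theta,\theta_0)+\tfrac1n\varphi^+\big(\norm{\xi_T}+n\lambda\rho+\Delta\big)+p\beta .
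\]
In particular, $\Delta$ can be dropped when $\lambda\geq\Omega^\circ(\xi_S)/n$.
\end{proposition}

\begin{proof}
Put $\omega=\hth_{\lambda,\beta}-\theta$ and $v=X\omega$. The definition of $R_n$ and \eqref{eq:basic} give
\begin{equation}\label{eq:start}
R_n(\hth_{\lambda,\beta},\theta_0)-R_n(\theta,\theta_0)\leq p\beta+\tfrac1n\Big(\dotp{\xi}{v}-n\lambda\big(J(\theta+\omega)-J(\theta)\big)-\varphi(\norm v)\Big).
\end{equation}
We have $\dotp{\xi}{v}\leq\norm{\xi_T}\norm{v_T}+n\lambda\Omega(v_S)+\Delta\norm{v_S}$. By \eqref{eq:dec}, the bracket is therefore at most $(\norm{\xi_T}+n\lambda\rho+\Delta)\norm v-\varphi(\norm v)$. We conclude by the definition of $\varphi^+$.
\end{proof}

\begin{remark}
A decomposition $(T,\Omega,\rho)$ for the design $\Id_p$, with $\rho>0$ and $T\neq\{0\}$, also gives a valid form of \eqref{eq:LFC} for every design. Define the norm $\bar J(\omega)=\Omega(\omega_S)+\rho\norm{\omega_T}$. If $\lambda\geq\tau\bar J^\circ(X^\top\xi)/n$, then
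\[
\dotp{\xi}{X\omega}-n\lambda\big(J(\theta+\omega)-J(\theta)\big)\leq n\lambda\,\tfrac{\tau+1}{\tau}\Big(\bar J(\omega_T)-\tfrac{\tau-1}{\tau+1}\bar J(\omega_S)\Big).
\]
Inserting this in \eqref{eq:start} yields \eqref{eq:LFC} at $\theta$, with $(T_\theta,J,J^\circ(e_\theta))$ replaced by $(T,\bar J,1)$ in the remainder.
\end{remark}

\section{Lower bounds for low-complexity linear regression}\label{sec:lower}

From now on we work in the model \eqref{eq:model} with $\sigma>0$, and $J$ satisfies \ref{A2}. The parameters $a>0$ and $\beta\geq0$ are deterministic. We write
\[
\lambda=\frac{a\sigma}{n},\qquad\risk_{a,\beta}(\theta_0)=\tfrac1n\EE\norm{X(\hth_{\lambda,\beta}-\theta_0)}^2 .
\]
We first record the upper bound to be matched.

\begin{corollary}\label{cor:upper}
For every $\theta_0\in\RR^p$,
\[
\risk_{a,\beta}(\theta_0)\leq\inf_{\theta\in\RR^p}\Big(\tfrac1n\norm{X(\theta-\theta_0)}^2+\frac{3\sigma^2\kappa_a(\theta)}{n}\Big)+2p\beta .
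\]
\end{corollary}

\begin{proof}
Here $R_n(\theta,\theta_0)=\norm{X(\theta-\theta_0)}^2/(2n)$ and $\varphi^+(s)=s^2/2$. For a decomposition of level $a$, the variable $\Delta/\sigma$ is a $1$-Lipschitz function of $G$ that vanishes with probability at least $1/2$. Lemma~\ref{lem:gauss}(i) gives $\EE\Delta^2\leq\sigma^2/2$. Hence $\EE(\norm{\xi_T}+n\lambda\rho+\Delta)^2\leq3\sigma^2(\dim T+a^2\rho^2+1)$, and Proposition~\ref{prop:upper} applies.
\end{proof}

\subsection{Large signals}

\begin{lemma}\label{lem:large}
Let $\theta$ be reduced, and let $\hth^{\,t}$ be the estimator $\hth_{\lambda,\beta}$ computed from $y=tX\theta+\sigma G$. For every value of $G$,
\[
\liminf_{t\to\infty}\norm{X(\hth^{\,t}-t\theta)}\geq\sigma\dist(G,aK_\theta).
\]
Consequently $\liminf_{t\to\infty}\risk_{a,\beta}(t\theta)\geq\frac{\sigma^2}{n}\EE\dist^2(G,aK_\theta)$.
\end{lemma}

\begin{proof}
Put $z_t=(y-X\hth^{\,t})/(n\lambda)$. We claim that
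\begin{equation}\label{eq:kkt}
J^\circ(X^\top z_t)\leq1\qquad\text{and}\qquad J(\hth^{\,t})\leq\dotp{z_t}{X\hth^{\,t}}+p\beta/\lambda .
\end{equation}
For $\beta=0$ this is the optimality condition $X^\top z_t\in\partial J(\hth^{\,t})$. For $\beta>0$ we use Lemma~\ref{lem:basic}. The identity $\EE_{\mu_n}\nabla V_n=0$ reads $X^\top z_t=\EE_{\mu_n}\nabla J(\vartheta)$, which gives the first inequality. Since $\dotp{\nabla J(\vartheta)}{\vartheta}=J(\vartheta)$, the same lemma and Jensen's inequality give
\[
\lambda J(\hth^{\,t})\leq\lambda\EE_{\mu_n}J(\vartheta)\leq p\beta+\tfrac1n\EE_{\mu_n}\dotp{y-X\vartheta}{X\vartheta}\leq p\beta+\lambda\dotp{z_t}{X\hth^{\,t}} .
\]

Now let $t\to\infty$ along a sequence on which $X(\hth^{\,t}-t\theta)$ converges to some $u$. If there is no such sequence, the lower limit is infinite. Along the sequence, $z_t\to z=(\sigma G-u)/(a\sigma)$. By \eqref{eq:kkt}, $J(\hth^{\,t}/t)$ stays bounded. By coercivity we may assume that $\hth^{\,t}/t\to\theta'$. Then $X\theta'=X\theta$, and since $\theta$ is reduced,
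\[
J(\theta)\leq J(\theta')\leq\dotp{X^\top z}{\theta},\qquad J^\circ(X^\top z)\leq1 .
\]
By \eqref{eq:subdiff}, $z\in K_\theta$. Hence $\norm u=\sigma\norm{G-az}\geq\sigma\dist(G,aK_\theta)$. The last claim follows from Fatou's lemma.
\end{proof}

\subsection{General penalty}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Consider the model \eqref{eq:model}, with any design $X$ and any gauge $J$ satisfying \ref{A2}. For every reduced $\theta\neq0$, every $a>0$ and every $\beta\geq0$,
\begin{equation}\label{eq:main}
\liminf_{t\to\infty}\risk_{a,\beta}(t\theta)\geq c\,\frac{\sigma^2\kappa_{2a}(\theta)}{n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:twosided}
c\,\frac{\sigma^2}{n}\inf_{a>0}\kappa_a(\theta)\ \leq\ \inf_{a>0,\ \beta\geq0}\ \sup_{t>0}\ \risk_{a,\beta}(t\theta)\ \leq\ 3\,\frac{\sigma^2}{n}\inf_{a>0}\kappa_a(\theta).
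\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item Consider any valid oracle inequality for $\risk_{a,\beta}$, sharp or not, whose remainder is constant along rays. Taking $\theta_0=t\theta$ shows that its remainder at a reduced $\theta\neq0$ is at least $c\sigma^2\kappa_{2a}(\theta)/n$. In this sense Corollary~\ref{cor:upper} can be improved, apart from its temperature term, by at most a constant and a doubling of $\lambda$.
\item The bound holds for each triple $(J,X,\theta)$. It involves no worst case over designs or supports, and no logarithm of $n$ or $p$.
\item The amplitude tends to infinity with $a$ and $\beta$ fixed. The theorem does not exclude better bounds for signals of limited amplitude, and it does not cover data-driven tuning.
\end{enumerate}
\end{remark}

\begin{proof}
Let $\delta=\EE\dist^2(G,aK_\theta)$. Since $\theta\neq0$ is reduced, $X\theta\neq0$. The set $K_\theta$ lies in the hyperplane $\{z:\dotp{z}{X\theta}=J(\theta)\}$, so $\delta\geq1$. Apply Theorem~\ref{thm:struct}(ii) to $K=aK_\theta$. Together with \eqref{eq:subgrad}, it gives $T$ and $\Omega$ such that $\dim T\leq C\delta$ and
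\[
\Omega\big((X\omega)_S\big)\leq2a\big(J(\theta+\omega)-J(\theta)\big)+C\sqrt\delta\,\norm{(X\omega)_T}\qquad\text{for all }\omega .
\]
Thus $(T,\Omega/(2a),C\sqrt\delta/(2a))$ is a decomposition at $\theta$. The dual norm of $\Omega/(2a)$ is $2a\Omega^\circ$, so this decomposition has level $2a$. Therefore $\kappa_{2a}(\theta)\leq C\delta$, and Lemma~\ref{lem:large} gives \eqref{eq:main}.

The left inequality in \eqref{eq:twosided} follows. The right one is Corollary~\ref{cor:upper} with $\beta=0$.
\end{proof}

\subsection{Discussion of the factor two}

The change of level in \eqref{eq:main} cannot be avoided.

\begin{proposition}\label{prop:sqrt2}
Let $X=\Id_n$, $J=\norm{\cdot}_1$ and $a=\sqrt{(\log n)/2}$, and let $\theta$ have $s=\lceil n^{3/4}\rceil$ non-zero entries. For each fixed $\tau\in(0,\sqrt2)$, as $n\to\infty$,
\[
\frac{n}{\sigma^2}\sup_{t>0}\risk_{a,0}(t\theta)\leq Cn^{3/4}\log n,\qquad\kappa_{\tau a}(\theta)\geq n^{1-\tau^2/8-o(1)} .
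\]
Since $1-\tau^2/8>3/4$, inequality \eqref{eq:main} is false with $\kappa_{\tau a}$ in place of $\kappa_{2a}$.
\end{proposition}

\begin{proof}
The estimator is soft thresholding at $a\sigma$. Let $g\sim\mathcal N(0,1)$. The mean squared error is at most $\sigma^2(1+a^2)$ on any coordinate. On a null coordinate it equals $\sigma^2\EE(|g|-a)_+^2\leq\sigma^2e^{-a^2/2}=\sigma^2n^{-1/4}$. This proves the first bound.

Let $(T,\Omega,\rho)$ be a decomposition of level $\tau a$, and put $k=\dim T$. Define $Z_i=\sign(G_i)\mathbf 1\{|G_i|>\tau a+1\}$ outside the support of $\theta$, and $Z_i=0$ on it. Let
\[
q=\PP(|g|>\tau a+1)=n^{-\tau^2/4+o(1)}.
\]
Taking $\omega=Z$ in \eqref{eq:dec} gives $\Omega(Z_S)\leq\norm Z_1+\rho\norm{Z_T}$. So, on the event $\Omega^\circ(G_S)\leq\tau a$,
\[
(\tau a+1)\norm Z_1\leq\dotp GZ\leq\tau a\norm Z_1+(\tau a\rho+\norm{G_T})\norm{Z_T}.
\]
This event has probability at least $1/2$. The variable $\norm Z_1$ is binomial with mean $(n-s)q\to\infty$. For large $n$ it therefore exceeds $nq/2$ with probability at least $3/4$. Finally $\EE ZZ^\top\preceq q\,\Id$, so $\EE\norm{Z_T}^2\leq qk$. By the Cauchy--Schwarz inequality,
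\[
\frac{nq}{8}\leq\EE\big[(\tau a\rho+\norm{G_T})\norm{Z_T}\big]\leq(\tau a\rho+\sqrt k)\sqrt{qk}\leq\sqrt{2q}\,(k+\tau^2a^2\rho^2).
\]
Hence $\kappa_{\tau a}(\theta)\geq n\sqrt q/(8\sqrt2)$.
\end{proof}

The infimum of the factors for which \eqref{eq:main} holds thus lies in $[\sqrt2,2]$. We do not determine its exact value.

\subsection{Discussion of the model subspace bound}

\begin{proposition}\label{prop:counter}
Let $n=p\geq2$ and $X=\Id_n$. Write $x=(x_1,x')\in\RR\times\RR^{n-1}$ and consider the norm
\[
J(x)=\big(x_1^2+(n-1)\norm{x'}^2\big)^{1/2}+|x_1|+\norm{x'} .
\]
\begin{enumerate}[label=(\roman*)]
\item For all $a>0$ and $\beta\geq0$, $\liminf_{t\to\infty}\risk_{a,\beta}(t\mathbf e_1)\geq\frac45\sigma^2$.
\item Let $\tau=2$, $a=10$, $0\leq\beta\leq\sigma^2/n^2$ and $\theta=\theta_0=t\mathbf e_1$ with $t>0$. The condition $\lambda\geq\tau J^\circ(\xi)/n$ holds with probability at least $0.92$, and the right side of \eqref{eq:LFC} is at most $902\,\sigma^2/n$. Yet, for $n$ large and then $t$ large, its left side exceeds $\sigma^2/2$ with probability at least $0.9$.
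\end{enumerate}
\end{proposition}

\begin{proof}
We have $K_{\mathbf e_1}=\partial J(\mathbf e_1)=\{(2,z'):\norm{z'}\leq1\}$, so
\begin{equation}\label{eq:distex}
\dist^2(G,aK_{\mathbf e_1})=(G_1-2a)^2+(\norm{G'}-a)_+^2 .
\end{equation}

(i) By the triangle inequality in $L^2$, the mean of \eqref{eq:distex} is at least
\[
1+4a^2+(\sqrt{n-1}-a)_+^2\geq1+\tfrac45(n-1).
\]
We conclude by Lemma~\ref{lem:large}.

(ii) Since $J$ dominates its first term, $J^\circ(G)^2\leq G_1^2+\norm{G'}^2/(n-1)$. The right side has mean $2$, so $\PP(J^\circ(G)>5)\leq0.08$.

Next, $T_\theta=\RR\mathbf e_1$, $e_\theta=2\mathbf e_1$, $J^\circ(e_\theta)=1$ and $\norm{\proj_{T_\theta}}_{2\to J}=2$. As $J(\omega_{T_\theta})\leq2\norm\omega$, the compatibility factor is at least $n^{-1/2}$. The right side of \eqref{eq:LFC} is thus at most $9n\lambda^2+2n\beta\leq902\,\sigma^2/n$.

For large $n$, we have $(\norm{G'}-10)_+^2>n/2$ with probability at least $0.95$. The last claim follows from \eqref{eq:distex}, the first part of Lemma~\ref{lem:large} and Fatou's lemma.
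\end{proof}

\appendix

\section{Pre-requisites from convex and Gaussian analysis}\label{sec:pre}

\paragraph{Projections}
If a convex function has a Lipschitz gradient $Z$, then $DZ$ exists almost everywhere and is symmetric, positive semidefinite and bounded. For a non-empty closed convex set $K$, the function $\frac12\dist^2(\cdot,K)$ is convex and its gradient $\Id-\proj_K$ is $1$-Lipschitz.

\paragraph{Gaussian calculus}
For $0\leq r<1$, write $G^r=rG+\sqrt{1-r^2}\,\widetilde G$, where $\widetilde G$ is an independent copy of $G$. If $\Phi,Z:\RR^n\to\RR^n$ are Lipschitz, then
\begin{align}
\EE\,Z(G)G^\top&=\EE\,DZ(G),\label{eq:ibp}\\
\EE\dotp{\Phi(G)-\EE\Phi(G)}{Z(G^r)}&=\int_0^r\EE\tr\big(D\Phi(G)\,DZ(G^s)^\top\big)\,ds .\label{eq:interp}
\end{align}
The first identity is integration by parts. For the second, let $\Phi_k$ and $Z_k$ be the Hermite components of degree $k$. The left side is $\sum_{k\geq1}r^k\,\EE\dotp{\Phi_k}{Z_k}$, and the integrand is $\sum_{k\geq1}ks^{k-1}\,\EE\dotp{\Phi_k}{Z_k}$.

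\paragraph{Gaussian inequalities}
Items (i)--(iv) below are standard consequences of Gaussian isoperimetry, Borell's lemma, Anderson's inequality and the Sudakov--Fernique inequality; see \cite{Bog,LT}. Item (v) is the matrix deviation inequality \cite[Theorem~9.1.1]{Ver}.

\begin{lemma}\label{lem:gauss}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $f\geq0$ is $1$-Lipschitz and $\PP(f(G)=0)\geq1/2$, then $\EE f(G)^2\leq1/2$.
\item If $f$ is a seminorm and $\PP(f(G)\leq1)\geq1/2$, then $\EE f(G)\leq C$.
\item If $L$ is closed, convex and symmetric, then $\PP(G_S\in L)\geq\PP(G\in L)$ for every subspace $S$.
\item $w(AU)\leq\norm A\,w(U)$ for every bounded set $U$ and every $n\times n$ matrix $A$.
\item If $\Gamma$ is a $k\times n$ matrix with independent $\mathcal N(0,1)$ entries and $U$ is bounded and symmetric, then
$\EE\sup_{v\in U}\big|\norm{\Gamma v}-\sqrt k\,\norm v\big|\leq C\,w(U)$.
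\end{enumerate}
\end{lemma}

\section{Proof of the structure theorem}\label{sec:struct}

We first move $G$ into a dilate of $K$ by a correction that lies in a fixed ellipsoid. We then replace the ellipsoid by a ball in a subspace.

\subsection{A matrix inequality}

The following lemma limits how well one random matrix can be aligned with several independent ones.

\begin{lemma}\label{lem:matrix}
Let $N\geq2$ and $0<\varepsilon\leq1$. Let $A_1,\dots,A_N$ be independent symmetric random matrices with $0\preceq A_i\preceq\Id$ and common mean $H$. Let $M\succeq0$ be a bounded symmetric random matrix, which may depend on them arbitrarily. Then
\[
\frac1N\sum_{i=1}^N\EE\tr(A_iM)\leq\frac{1+\varepsilon}{N}\,\EE\tr M+\varepsilon\,\EE\tr(HM^2)+\frac{4N}{\varepsilon^3}\tr H .
\]
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/3$ and $t=(1+1/\eta)/\varepsilon$. For $u>0$ define the spectral projectors
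\[
\Pi_u=\mathbf 1\{M>u\},\qquad P_u=\mathbf 1\{H>t/u\},\qquad P_u'=\Id-P_u .
\]
The last two are deterministic. Computing on each eigenvalue gives
\begin{equation}\label{eq:layers}
\int_0^\infty\Pi_u\,du=M,\qquad\int_0^\infty P_u\,\frac{du}{u^2}=\frac Ht,\qquad\int_0^\infty H^2P_u'\,du=tH .
\end{equation}

Fix $u$ and put $A_i'=P_u'A_iP_u'$. Since $0\preceq A_i\preceq\Id$,
\begin{equation}\label{eq:split}
A_i\preceq(1+1/\eta)P_uA_iP_u+(1+\eta)A_i'\preceq(1+1/\eta)P_u+(1+\eta)A_i' .
\end{equation}
For the first term, $\Pi_u\preceq M^2/u^2$ gives
\begin{equation}\label{eq:first}
\tr(\Pi_uP_u)\leq u^{-2}\tr(M^2P_u).
\end{equation}

For the second term, let $V=\big[(A_1')^{1/2},\dots,(A_N')^{1/2}\big]$, an $n\times Nn$ matrix, so that $VV^\top=\sum_iA_i'$. The diagonal blocks of $V^\top V$ are the matrices $A_i'\preceq\Id$. Let $O$ be its off-diagonal part. By independence,
\begin{equation}\label{eq:off}
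\EE\norm O_{\mathrm F}^2=\sum_{i\neq j}\EE\tr(A_i'A_j')\leq N^2\tr(H^2P_u').
\end{equation}
Let $k=\tr\Pi_u$. By Ky Fan's principle, $\tr(\Pi_uVV^\top)$ is at most the sum of the $k$ largest eigenvalues of $VV^\top$. These are also the $k$ largest eigenvalues of $V^\top V$. Their sum is therefore $\tr(\Pi V^\top V)$ for some orthogonal projector $\Pi$ of rank $k$. Hence
\begin{equation}\label{eq:second}
\tr\Big(\Pi_u\sum_iA_i'\Big)\leq k+\sqrt k\,\norm O_{\mathrm F}\leq(1+\eta)\tr\Pi_u+\frac{\norm O_{\mathrm F}^2}{4\eta}.
\end{equation}

Combining \eqref{eq:split}--\eqref{eq:second}, we get
\[
\frac1N\sum_i\EE\tr(A_i\Pi_u)\leq\frac{(1+\eta)^2}{N}\EE\tr\Pi_u+\frac{1+1/\eta}{u^2}\,\EE\tr(M^2P_u)+\frac{N(1+1/\eta)}{4}\tr(H^2P_u').
\]
Integrate over $u$ using \eqref{eq:layers}. The result follows from the choice of $t$ and the bounds $(1+\eta)^2\leq1+\varepsilon$ and $1+1/\eta\leq4/\varepsilon$.
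\end{proof}

\subsection{A correction in a fixed ellipsoid}

\begin{proposition}\label{prop:ellipsoid}
Let $K\subset\RR^n$ be non-empty, closed and convex. Put $\tau_1=1.95$ and
\[
\Phi=\Id-\proj_K,\qquad m=\EE\Phi(G),\qquad H=\EE\,D\Phi(G),\qquad d=\tr H,\qquad Q=H+\tfrac1n\Id .
\]
There is a Lipschitz map $Z:\RR^n\to\RR^n$ such that
\[
x-QZ(x)\in\tau_1(K+m)\quad\text{for all }x,\qquad\text{and}\qquad\EE\dotp{Z(G)}{QZ(G)}\leq Cd .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the map $Z$.}
Let $\bar K=K+m$, and let $\zeta(x)$ be the minimizer of $\frac12\dotp{x-z}{Q^{-1}(x-z)}$ over $z\in\tau_1\bar K$. The minimum value is half a squared distance after a linear change of variables. It is therefore convex in $x$, with Lipschitz gradient
\[
Z(x)=Q^{-1}(x-\zeta(x)).
\]
The first claim holds by construction. Optimality of $\zeta(x)$ means that
\[
\tau_1h_{\bar K}(Z(x))=\dotp{Z(x)}{\zeta(x)}=\dotp{x}{Z(x)}-\dotp{Z(x)}{QZ(x)}.
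\]
Set
\[
W=\EE\dotp{G}{Z(G)}=\EE\tr DZ(G)\geq0,\qquad\mathcal E=\EE\dotp{Z(G)}{QZ(G)} .
\]
Both are finite, and $\EE h_{\bar K}(Z(G))=(W-\mathcal E)/\tau_1$.

\emph{Step 2: testing against a correlated copy.}
The point $G-(\Phi(G)-m)=\proj_K(G)+m$ belongs to $\bar K$. Its inner product with $Z(G^r)$ is thus at most $h_{\bar K}(Z(G^r))$. We take expectations, using $\EE[G\mid G^r]=rG^r$ and \eqref{eq:interp}. This gives
\begin{equation}\label{eq:test}
rW-\int_0^r\psi(s)\,ds\leq\frac{W-\mathcal E}{\tau_1},\qquad\text{where}\quad\psi(s)=\EE\tr\big(D\Phi(G)\,DZ(G^s)\big).
\end{equation}

\emph{Step 3: bounding $\psi$.}
Let $N\geq2$ be an integer with $Ns^2<1$. Take independent standard Gaussian vectors $G^{(0)},\dots,G^{(N)}$, and let $\EE_0$ denote expectation over $G^{(0)}$ alone. Define
\[
Y=s\sum_{i=1}^NG^{(i)}+\sqrt{1-Ns^2}\,G^{(0)},\qquad A_i=D\Phi(G^{(i)}),\qquad M=\EE_0\,DZ(Y).
\]
The matrices $A_i$ and $M$ satisfy the assumptions of Lemma~\ref{lem:matrix}, and $\EE\tr M=W$. For $1\leq i\leq N$, the pair $(G^{(i)},Y)$ has the law of $(G,G^s)$, so $\psi(s)=\EE\tr(A_iM)$.

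For $v\in\RR^n$, identity \eqref{eq:ibp} and the symmetry of $M$ give
\[
\sqrt{1-Ns^2}\,Mv=\EE_0\big[\dotp{Z(Y)}{v}\,G^{(0)}\big].
\]
By Bessel's inequality, $(1-Ns^2)\norm{Mv}^2\leq\EE_0\dotp{Z(Y)}{v}^2$. We sum this over the columns $v$ of $H^{1/2}$ and use $H\preceq Q$ to obtain $\EE\tr(HM^2)\leq\mathcal E/(1-Ns^2)$. Lemma~\ref{lem:matrix} with $\varepsilon=1/100$ now yields
\begin{equation}\label{eq:psi}
\psi(s)\leq\frac{1.01}{N}\,W+\frac{0.01}{1-Ns^2}\,\mathcal E+CNd .
\end{equation}

\emph{Step 4: conclusion.}
Take $r=0.7$. Use \eqref{eq:psi} with $N=9$ on $[0,0.33]$, with $N=4$ on $[0.33,0.49]$, and with $N=2$ on $[0.49,0.7]$. In each case $(1-Ns^2)^{-1}\leq51$. We have
\[
1.01\Big(\frac{0.33}{9}+\frac{0.16}{4}+\frac{0.21}{2}\Big)\leq0.184,\qquad0.7\cdot0.01\cdot51\leq0.36 .
\]
So \eqref{eq:test} gives
\[
0.516\,W-0.36\,\mathcal E-Cd\leq(W-\mathcal E)/\tau_1 .
\]
Since $0.512<1/\tau_1<0.513$ and $W\geq0$, it follows that $0.15\,\mathcal E\leq Cd$.
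\end{proof}

\subsection{From the ellipsoid to a subspace}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Let $\alpha=1.01$. We apply Proposition~\ref{prop:ellipsoid} to the set $\alpha K$, and let $\Phi,m,H,d,Q,Z$ be the corresponding objects. Note that $\norm Q\leq2$ and $\tr Q=1+d$.

\emph{Step 1: bounds on $d$ and $m$.}
Write $\Phi$ for $\Phi(x)$. The characterization of the projection on $\alpha K$ gives
\[
\dotp x\Phi=\norm\Phi^2+\alpha h_K(\Phi).
\]
Splitting $x$ at $\proj_K(x)$ gives
\[
\dotp x\Phi\leq\dist(x,K)\norm\Phi+h_K(\Phi).
\]
Eliminating $h_K(\Phi)$, we find
\[
(\alpha-1)\dotp x\Phi\leq\alpha\dist(x,K)\norm\Phi-\norm\Phi^2\leq\tfrac{\alpha^2}{4}\dist^2(x,K).
\]
By \eqref{eq:ibp}, $d=\EE\dotp{G}{\Phi(G)}\leq26\,\delta$.

The point $b=\EE\,\proj_K(G)$ lies in $K$, and $\norm b=\norm{\EE(\proj_K(G)-G)}\leq\sqrt\delta$. By convexity, $K+(\alpha-1)b\subset\alpha K$. Hence $\norm m\leq\EE\dist(G,\alpha K)\leq\alpha\sqrt\delta$.

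\emph{Step 2: a norm on $\RR^n$.}
By Proposition~\ref{prop:ellipsoid} and Markov's inequality, there is $\varrho\leq C\sqrt{1+d}$ such that the closed convex set
\[
L_0=\tau_1(\alpha K+m)+\varrho\,Q^{1/2}B_2
\]
contains $G$ with probability at least $5/6$. Then $L_0\cap(-L_0)$ contains $G$ with probability at least $2/3$. Intersecting it with a large centered ball gives a symmetric compact convex set $L\subset L_0$ with $\PP(G\in L)\geq1/2$.

The set $L$ has non-empty interior, so $\Omega_0=h_L$ is a norm, and $L$ is the unit ball of $\Omega_0^\circ$. By Lemma~\ref{lem:gauss}(ii), the unit ball $U$ of $\Omega_0$ satisfies $w(U)=\EE\,\Omega_0^\circ(G)\leq C$. The inclusion $L\subset L_0$ gives
\begin{equation}\label{eq:Omega0}
\Omega_0(v)\leq\tau_1\alpha\,h_K(v)+\tau_1\dotp mv+\varrho\,\norm{Q^{1/2}v}\qquad\text{for all }v .
\end{equation}

\emph{Step 3: the subspace.}
We have $w(Q^{1/2}U)\leq C$ by Lemma~\ref{lem:gauss}(iv), and $w(Q^{1/2}B_2)\leq\sqrt{1+d}$. Apply Lemma~\ref{lem:gauss}(v) and Markov's inequality to these two sets. For each $k\geq1$, we obtain a $k\times n$ matrix $\Gamma$ such that $\Lambda=k^{-1/2}\Gamma Q^{1/2}$ satisfies
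\[
\norm{Q^{1/2}v}\leq\norm{\Lambda v}+\frac{C_1}{\sqrt k}\,\Omega_0(v)\quad\text{for all }v,\qquad\norm\Lambda\leq\sqrt2+C_1\sqrt{\frac{1+d}{k}},
\]
with $C_1$ universal. Choose an integer $k$ with $1+d\leq k\leq C(1+d)$ and $C_1\varrho/\sqrt k\leq0.01$.

Let $T$ be spanned by $m$ and the rows of $\Lambda$. Then $\dim T\leq k+1\leq C(1+\delta)$. Moreover $\dotp mv\leq\norm m\norm{v_T}$ and $\norm{\Lambda v}\leq C\norm{v_T}$. Substituting in \eqref{eq:Omega0} and using Step~1, we get
\[
0.99\,\Omega_0(v)\leq\tau_1\alpha\,h_K(v)+C\sqrt{1+\delta}\,\norm{v_T}.
\]
Multiply by $2/(\tau_1\alpha)$. Since $\tau_1\alpha=1.9695<1.98$, we obtain
\begin{equation}\label{eq:final}
\Omega_0(v)\leq2h_K(v)+C\sqrt{1+\delta}\,\norm{v_T}\qquad\text{for all }v .
\end{equation}

\emph{Step 4: conclusion.}
The right side of \eqref{eq:final} is the support function of the closed convex set $2K+C\sqrt{1+\delta}\,(B_2\cap T)$. This set therefore contains $L$, which proves (i).

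For $u\in S$ put $\Omega(u)=\min_{v\in T}\Omega_0(u+v)$. This is a norm on $S$ with $\Omega(v_S)\leq\Omega_0(v)$ for all $v$, and its dual is the restriction of $\Omega_0^\circ$ to $S$. By Lemma~\ref{lem:gauss}(iii),
\[
\PP(\Omega^\circ(G_S)\leq1)=\PP(G_S\in L)\geq1/2 .
\]
Together with \eqref{eq:final}, this proves (ii).
\end{proof}

\end{document}
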